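\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Change of scale and the range of the interaction index\\ for $k$-ary capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monotone normalized decision model with $n$ criteria rated on
$\{0,\ldots,k\}$ is a $k$-ary capacity. It can be summarized by the importance
and interaction indices of Ridaoui, Grabisch and Labreuche, which we normalize
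so that they are weighted means. We ask when every such summary is also that of
an $\ell$-ary capacity. For the importance indices alone, we describe the
polytope of attainable vectors and deduce that $\ell\geq k$ suffices. For the
whole family of indices, we give an exact criterion, which involves only $n$
and $\ell/k$. It holds for all $n$ if and only if $k$ divides $\ell$.
Otherwise, it holds exactly up to a threshold on $n$ equal to
$c\,\ell/k+O(\log k)$, where $c=\min_{u>0}2\pi u/\ln(1+u^2)\approx 7.81$.
\end{abstract}

\section{Introduction}

In MultiCriteria Decision Analysis (MCDA), a model is usually explained to the
decision maker through the importance of the criteria and the interaction
within groups of criteria. For attributes rated on a finite scale
$\{0,\ldots,k\}$, indices serving this purpose were defined and axiomatized by
\citet{rgl17,rgl18}. Now, the number of levels is largely a choice of the
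analyst, who may replace a five-point scale by a seven-point one. One would
expect that a model on the longer scale can always be found which keeps the
indices already accepted by the decision maker, since it has more parameters
and the number of indices is unchanged. The new model must, however, remain
monotone.

Our purpose is to find out when this expectation is right. We work with $k$-ary
capacities, that is, monotone normalized multichoice games, and we divide each
index by the sum of its weights in order to compare different scales. As far as
importance is concerned, a longer scale is always adequate: this follows from a
complete description of the attainable importance vectors
(Theorem~\ref{th:imp}). It is no longer so with interaction. For example, a
model with three criteria on five points can have importance and pairwise
interaction indices that no monotone normalized model on seven points has. Our
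main result (Theorem~\ref{th:main}) determines all triples $(n,k,\ell)$ such
that the indices of every $k$-ary capacity on $n$ criteria are those of some
$\ell$-ary capacity. The condition is $n\leq\nu(\ell/k)$, for an explicit
threshold $\nu$. The threshold is infinite if $k$ divides $\ell$, and otherwise
equals $c\,\ell/k+O(\log k)$ with $c\approx7.81$ (Theorem~\ref{th:nu} and
Corollary~\ref{cor:div}). To our knowledge, this question has not been raised
before.

Notation is fixed in Section~\ref{sec:pre}. Section~\ref{sec:prev} reviews
earlier results and reduces the problem to functions of three levels.
Section~\ref{sec:imp} deals with the importance index. The criterion for the
interaction index is established in Section~\ref{sec:main}, and the threshold
is estimated in Section~\ref{sec:nu}.

\section{Preliminaries}\label{sec:pre}

The set of criteria is $N=\{1,\ldots,n\}$, and $[m]=\{1,\ldots,m\}$. The sizes
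of sets $A,B,S,T$ are written $a,b,s,t$, and braces are dropped for small sets.
The restrictions of a vector $x$ to $T$ and to $N\setminus T$ are $x_T$ and
$x_{-T}$. The characteristic vector of $S$ is $1_S$, and
$y(S)=\sum_{i\in S}y_i$ for $y\in\R^N$.

Let $k\geq1$ be an integer. A \emph{multichoice game} \citep{hr93} is a function
$v:\{0,\ldots,k\}^N\to\R$ with $v(0_N)=0$. It is a \emph{$k$-ary capacity}
\citep{gl03} if it is nondecreasing and $v(k_N)=1$. For
$\emptyset\neq T\subseteq N$, put
\[
D_Tv(x_{-T})=\sum_{A\subseteq T}(-1)^{t-a}v(k_A,0_{T\setminus A},x_{-T}).
\]
The \emph{interaction index} of \citet{rgl18} is
\begin{equation}\label{eq:I}
I^v(T)=\sum_{x_{-T}}\frac{n_0!\,n_k!}{(n_0+n_k+1)!}\,D_Tv(x_{-T}),
\end{equation}
where $n_0$ and $n_k$ count the components of $x_{-T}$ equal to $0$ and to $k$.
For $T=\{i\}$ it is the \emph{importance index} of $i$.

The weight in \eqref{eq:I} equals $\int_0^1(1-p)^{n_0}p^{n_k}dp$, so the
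weights add up to $k^{n-t}$. This factor has to be removed before two scales
are compared: for instance, the model $v(x)=x_1/k$ has $I^v(1)=k^{n-1}$.

\begin{definition}
The \emph{interaction profile} of $v$ is the family of weighted means
\[
J^v(T)=k^{t-n}I^v(T),\qquad\emptyset\neq T\subseteq N.
\]
We denote by $\cR_n(k)$ the set of interaction profiles of all $k$-ary
capacities on $N$, and by $\cP_n(k)$ the set of their \emph{importance vectors}
$(J^v(i))_{i\in N}$.
\end{definition}

Both sets are linear images of the polytope of $k$-ary capacities, hence convex
polytopes.

\section{Attainable values of the indices}\label{sec:prev}

\subsection{The case of classical capacities}

For $k=1$, \eqref{eq:I} is the interaction index of \citet{g97}, axiomatized by
\citet{gr99}, and $\cP_n(1)$ is the unit simplex. In this case the profile
determines the capacity, through an inversion formula involving the Bernoulli
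numbers \citep{g97}, so that monotonicity translates directly into
inequalities describing $\cR_n(1)$. The exact bounds of each coordinate on
$\cR_n(1)$ were obtained by \citet{gm15}. For simple games, finding a game with
a prescribed importance vector is known as the inverse power index problem
\citep{k12}.

\subsection{The case of $k$-ary capacities}

For $k\geq2$ the profile no longer determines the capacity. \citet{f26} has
recently identified the information on a multichoice game that symmetric linear
indices of a given order can detect. His results describe linear subspaces for
a fixed scale, whereas our problem comes from the monotonicity inequalities.
Closest to our question is the representation of $I^v(T)$ as the integral of a
derivative of the Choquet interpolation of $v$ \citep{rgl18,rgl20}. It suggests
keeping the profile by sampling this interpolation on a finer grid when $\ell$
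is a multiple of $k$, and we claim no novelty for that case. It gives no
indication about the other values of $\ell$.

We first put all scales on the same footing. Let $Q=\{-,\circ,+\}^N$, where the
symbols $-,\circ,+$ are listed in increasing order, and let $\cB$ be the set of
nondecreasing $w:Q\to\R$ with $w(-_N)=0$ and $w(+_N)=1$. For any $w:Q\to\R$,
define $D_Tw$ as above, with $+$ and $-$ in place of $k$ and $0$. Put $q=1/k$.
For $p\in[0,1]$, let $\E_p$ be the expectation over a random $X\in Q$ whose
components are independent and equal to $-,\circ,+$ with probabilities
$q(1-p)$, $1-q$, $qp$. We set
\begin{equation}\label{eq:J}
J_k^w(T)=\int_0^1\E_p\,D_Tw(X_{-T})\,dp .
\end{equation}

\begin{lemma}\label{lem:three}
$\cR_n(k)=\{J_k^w:w\in\cB\}$.
\end{lemma}
\begin{proof}[\bf Proof]
Let $k\geq2$. The \emph{type} of an alternative is the element of $Q$ obtained
by reading $0$ as $-$, $k$ as $+$, and all other levels as $\circ$. Given a
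$k$-ary capacity $v$, let $w(x)$ be the mean of $v$ over the alternatives of
type $x$. Then $w\in\cB$, and $J^v=J_k^w$ by the integral form of the weights.
Every $w\in\cB$ is obtained, by taking for $v$ the composition of $w$ with the
type. If $k=1$, the symbol $\circ$ has probability $0$, and every capacity
extends to an element of $\cB$ by treating $\circ$ as $-$.
\end{proof}

We also use the multilinear polynomial
\[
F_k^w(z)=\sum_{x\in Q}w(x)\prod_{j:\,x_j=+}z_j\prod_{j:\,x_j=-}\Big(\frac1k-z_j\Big)
\prod_{j:\,x_j=\circ}\Big(1-\frac1k\Big).
\]
Its mixed derivative $\partial_TF_k^w$ is given by the same formula on
$N\setminus T$, with $D_Tw$ in place of $w$. Consequently,
\begin{gather}
J_k^w(T)=\int_0^1\partial_TF_k^w\Big(\frac pk1_N\Big)dp,\label{eq:diag}\\
\partial_iF_k^w\geq0\ \text{ on }[0,1/k]^N\qquad(w\in\cB,\ i\in N).\label{eq:mono}
\end{gather}
For $k=1$, \eqref{eq:diag} is the diagonal formula of \citet{o72}, extended to
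interaction by \citet{gmr00}.

\section{The range of the importance index}\label{sec:imp}

In this section, $h_j=jk^{j-1}$ for $j\geq0$. In the next two propositions,
$w\in\cB$ is fixed and $y_i=J_k^w(i)$. Clearly $y\geq0$.

\begin{proposition}\label{prop:up}
For every $S\subseteq N$, $y(S)\leq\sum_{j=1}^{s}(1-q)^{j-1}$.
\end{proposition}
\begin{proof}[\bf Proof]
For $Z\subseteq N$, consider the set function
$A\mapsto w(+_A,-_{Z\setminus A},\circ_{N\setminus Z})$ on $2^Z$, and let
$\phi^Z\in\R^Z$ be its Shapley value \citep{s53}. The components of $\phi^Z$
are nonnegative and their sum is at most $1$. Conditioning in \eqref{eq:J} on
the set of components different from $\circ$ gives
\[
qy_i=\sum_{Z\ni i}q^{|Z|}(1-q)^{n-|Z|}\phi_i^Z .
\]
Hence $q\,y(S)\leq\sum_{Z\cap S\neq\emptyset}q^{|Z|}(1-q)^{n-|Z|}=1-(1-q)^s$.
\end{proof}

The second inequality is of isoperimetric type: the importances cannot all be
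small.

\begin{proposition}\label{prop:low}
$\sum_{j=1}^n(h_j-h_{j-1})\,y_j\geq1$.
\end{proposition}
\begin{proof}[\bf Proof]
For $j\geq2$, let $y_j^+$ and $y_j^-$ be the contributions of the events
$X_1=+$ and $X_1=-$ to the integral \eqref{eq:J} defining $y_j$. Then
$y_j^++y_j^-\leq y_j$. For $1\leq m\leq n$ and $m<j\leq n$, put
\[
g_m(p)=\E_p\,w(+_{[m]},X_{-[m]}),\qquad
d_{m,j}(p)=\E_p\,D_jw(+_{[m]},X_{-([m]\cup j)}),
\]
and $\bar g_m=\int_0^1mp^{m-1}g_m(p)\,dp$. The event $X_{[m]}=+_{[m]}$ has
probability $(qp)^m$ and $D_jw\geq0$, so
\begin{equation}\label{eq:d}
\int_0^1p^md_{m,j}(p)\,dp\leq k^my_j^+ .
\end{equation}
Since $g_m'=q\sum_{j>m}d_{m,j}$, integration by parts yields
\begin{equation}\label{eq:parts}
g_m(1)-\bar g_m=\int_0^1p^mg_m'(p)\,dp\leq k^{m-1}\sum_{j>m}y_j^+ .
\end{equation}

Let $m\geq2$ and $\gamma=\E_1w(+_{[m-1]},\circ_m,X_{-[m]})$, so that
$g_{m-1}(1)=qg_m(1)+(1-q)\gamma$. As $w$ is nondecreasing and the law of $X$
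increases stochastically with $p$, we have for all $p$
\[
\gamma\geq\E_p\,w(+_{[m-1]},-_m,X_{-[m]})=g_m(p)-d_{m-1,m}(p).
\]
Integrating against $mp^{m-1}dp$ and using \eqref{eq:d}, we get
$\gamma\geq\bar g_m-mk^{m-1}y_m^+$. With \eqref{eq:parts}, this gives
\[
g_m(1)-g_{m-1}(1)=(1-q)\big(g_m(1)-\gamma\big)
\leq(k^{m-1}-k^{m-2})\Big(my_m^++\sum_{j>m}y_j^+\Big).
\]
Add these inequalities for $m=2,\ldots,n$ to \eqref{eq:parts} for $m=1$. The
coefficient of $y_j^+$ becomes
\[
1+\sum_{m=2}^{j-1}(k^{m-1}-k^{m-2})+j(k^{j-1}-k^{j-2})=h_j-h_{j-1}.
\]
Since $g_n(1)=1$, we obtain
\[
1-\int_0^1\E_p\,w(+_1,X_{-1})\,dp\leq\sum_{j\geq2}(h_j-h_{j-1})y_j^+ .
\]
Apply this to the element $x\mapsto1-w(\bar x)$ of $\cB$, where $\bar x$ is $x$
with $+$ and $-$ exchanged, and change $p$ into $1-p$. The result is
\[
\int_0^1\E_p\,w(-_1,X_{-1})\,dp\leq\sum_{j\geq2}(h_j-h_{j-1})y_j^- .
\]
The two left-hand sides add up to $1-y_1$, and $h_1-h_0=1$.
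\end{proof}

There is no further constraint. For $y\in\R^N$, write
$y_{(1)}\geq\cdots\geq y_{(n)}$ for its ordered components, and $y_{(n+1)}=0$.

\begin{theorem}\label{th:imp}
For all $n,k\geq1$, $\cP_n(k)$ is the set of vectors $y\geq0$ such that
\begin{equation}\label{eq:poly}
y(S)\leq\sum_{j=1}^s\Big(1-\frac1k\Big)^{j-1}\quad\forall S\subseteq N,
\qquad\sum_{j=1}^njk^{j-1}\big(y_{(j)}-y_{(j+1)}\big)\geq1 .
\end{equation}
It is the convex hull of
\begin{enumerate}
\item the vectors $1_S/h_s$, for $\emptyset\neq S\subseteq N$;
\item the permutations of $\big(1,1-q,\ldots,(1-q)^{m-1},0,\ldots,0\big)$, for
$1\leq m\leq n$.
\end{enumerate}
\end{theorem}
\begin{proof}[\bf Proof]
Every $y\in\cP_n(k)$ satisfies \eqref{eq:poly}, by Proposition~\ref{prop:up}
and by Proposition~\ref{prop:low} applied after renumbering the criteria.

The listed vectors belong to $\cP_n(k)$. Indeed, if $w$ is the indicator
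function of $x_S=+_S$, then $F_k^w=\prod_{j\in S}z_j$, and \eqref{eq:diag}
gives $1_S/h_s$. Next, let $w(x)=1$ if $x_1,\ldots,x_m$ are not all $\circ$ and
the first of them different from $\circ$ is $+$, and $w(x)=0$ otherwise. This
lexicographic rule belongs to $\cB$, and $F_k^w=\sum_{j\leq m}(1-q)^{j-1}z_j$,
which gives the second family.

It remains to take $y\geq0$ satisfying \eqref{eq:poly} and $\lambda\in\R^N$, and
to find a listed vector $y'$ with $\lambda\cdot y\leq\lambda\cdot y'$. We may
assume $\lambda_1\geq\cdots\geq\lambda_n$. If exactly $m\geq1$ components of
$\lambda$ are positive, then
\[
\lambda\cdot y\leq\sum_{j<m}(\lambda_j-\lambda_{j+1})\,y([j])+\lambda_m\,y([m])
\leq\sum_{j\leq m}\lambda_j(1-q)^{j-1},
\]
as desired. If $\lambda\leq0$, write $y=\sum_j\alpha_j1_{S_j}/h_j$, where $S_j$
indexes the $j$ largest components of $y$ and
$\alpha_j=h_j(y_{(j)}-y_{(j+1)})\geq0$. Since $\sum_j\alpha_j\geq1$ and the
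numbers $\lambda\cdot1_{S_j}/h_j$ are nonpositive, $\lambda\cdot y$ is at most
the largest of them.
\end{proof}

In particular, the index \eqref{eq:I} of a $k$-ary capacity satisfies the sharp
bounds $1\leq\sum_iI^v(i)\leq k^n-(k-1)^n$. Also, the conditions
\eqref{eq:poly} can only weaken when $k$ increases, whence the following.

\begin{corollary}\label{cor:imp}
If $k\leq\ell$, then $\cP_n(k)\subseteq\cP_n(\ell)$ for every $n$.
\end{corollary}

\section{Change of scale for the interaction index}\label{sec:main}

The criterion is expressed by a mean of $\rho$ terms, where $\rho>0$ need not be
an integer (see \citet{ms11} for such sums). Given a polynomial $f$, choose a
polynomial $G$ with $G(r+1)-G(r)=f(r)$, and set
\[
\Lambda_\rho[f]=\frac{G(\rho)-G(0)}{\rho}.
\]
This linear functional will always act on the variable $r$. We have
$\Lambda_\rho[1]=1$, and for integer $\rho$, $\Lambda_\rho[f]$ is the mean of
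$f(0),\ldots,f(\rho-1)$. In general, $\rho\Lambda_\rho[r^j]$ equals
$(B_{j+1}(\rho)-B_{j+1}(0))/(j+1)$, with $B_{j+1}$ the Bernoulli polynomial.
From now on $M=\rho-1$. In low degree,
\begin{equation}\label{eq:low}
\Lambda_\rho[r]=\Lambda_\rho[M-r]=\frac M2,\qquad
\Lambda_\rho[r(M-r)]=\frac{M(M-1)}6 .
\end{equation}

\begin{definition}
The \emph{threshold} $\nu(\rho)$ is the smallest value of $a+b$ over the
integers $a,b\geq0$ such that $\Lambda_\rho[r^a(M-r)^b]<0$. If there are none,
$\nu(\rho)=\infty$.
\end{definition}

In the rest of this section, $k,\ell\geq1$ are integers and $\rho=\ell/k$.

\begin{lemma}\label{lem:transfer}
Let $w,w':Q\to\R$. Then $J_\ell^{w'}=J_k^w$ if and only if the polynomial
\[
\Phi(z)=F_\ell^{w'}(z)-\Lambda_\rho\Big[F_k^w\Big(z+\frac r\ell1_N\Big)\Big]
\]
is constant.
\end{lemma}
\begin{proof}[\bf Proof]
For any polynomial $f$, taking for $G$ a primitive of $f$ shows that
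\[
\Lambda_\rho\Big[\int_0^1f(r+p)\,dp\Big]=\frac1\rho\int_0^\rho f(r)\,dr
=\int_0^1f(\rho p)\,dp .
\]
We use this with $f(r)=\partial_TF_k^w(\frac r\ell1_N)$. By \eqref{eq:diag},
\[
J_\ell^{w'}(T)-J_k^w(T)=\int_0^1\partial_T\Phi\Big(\frac p\ell1_N\Big)dp .
\]
If $\Phi$ is constant, this vanishes for all $T\neq\emptyset$. Otherwise, let
$\prod_{j\in T}z_j$ be a monomial of highest degree in the multilinear
polynomial $\Phi$. Then $\partial_T\Phi$ is a nonzero constant, and the
profiles differ at $T$.
\end{proof}

\begin{proposition}\label{prop:nec}
If $n>\nu(\rho)$, the profile of some $\{0,1\}$-valued $k$-ary capacity lies
outside $\cR_n(\ell)$.
\end{proposition}
\begin{proof}[\bf Proof]
By assumption, there are disjoint sets $A,B\subseteq N\setminus1$ with
$\Lambda_\rho[r^a(M-r)^b]<0$. Put $e=(+_A,-_B)$. Let $w(x)=1$ if
$x_{A\cup B}\geq e$ and at least one of the conditions $x_{A\cup B}\neq e$,
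$x_1=+$ holds, and let $w(x)=0$ otherwise. Then $w\in\cB$, and $D_1w$ is the
indicator function of $x_{A\cup B}=e$. Thus
\[
\partial_1F_k^w(z)=\prod_{j\in A}z_j\prod_{j\in B}\Big(\frac1k-z_j\Big).
\]
If some $w'\in\cB$ satisfied $J_\ell^{w'}=J_k^w$, Lemma~\ref{lem:transfer} would
give
\[
\partial_1F_\ell^{w'}\Big(\frac1\ell1_B\Big)
=\ell^{-a-b}\Lambda_\rho\big[r^a(M-r)^b\big]<0,
\]
contradicting \eqref{eq:mono}. The composition of $w$ with the type is the
required capacity.
\end{proof}

For the converse, we replace the intermediate components of an alternative
according to a signed mixture of product weights. Such mixtures are familiar
from the theory of finite exchangeability \citep{ks06}. Ours may take negative
values, but its marginals on $n-1$ criteria do not, and this will be enough.

\begin{proposition}\label{prop:suf}
If $n\leq\nu(\rho)$, then $\cR_n(k)\subseteq\cR_n(\ell)$.
\end{proposition}
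\begin{proof}[\bf Proof]
The cases $n=1$ and $\rho=1$ are trivial. Otherwise $\nu(\rho)\geq2$, so that
$\rho>1$ by \eqref{eq:low}, and $\ell\geq2$. Put
\[
\theta_r(+)=\frac r{\ell-1},\qquad\theta_r(-)=\frac{M-r}{\ell-1},\qquad
\theta_r(\circ)=\frac{\ell-\rho}{\ell-1}.
\]
These three numbers add up to $1$, and the last is a nonnegative constant. For
$u\in Q$, let $\mu(u)=\Lambda_\rho\big[\prod_{i\in N}\theta_r(u_i)\big]$. Then
$\sum_u\mu(u)=1$. Moreover, since $n-1<\nu(\rho)$,
\begin{equation}\label{eq:marg}
\sum_{u_j}\mu(u_{-j},u_j)=\Lambda_\rho\Big[\prod_{i\neq j}\theta_r(u_i)\Big]\geq0
\qquad\text{for all $j\in N$ and all }u_{-j}.
\end{equation}
For $x,u\in Q$, let $x[u]$ be obtained from $x$ by replacing each component
$x_i=\circ$ by $u_i$. Given $w\in\cB$, define
\[
\tilde w(x)=\sum_{u\in Q}\mu(u)\,w(x[u]).
\]
Note that $\tilde w(-_N)=0$ and $\tilde w(+_N)=1$.

\emph{The profile is preserved.} Give to $x_j=+,-,\circ$ the weights $z_j$,
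$1/\ell-z_j$, $1-1/\ell$, and to $u_j$ the weights $\theta_r$. The total weights
of $x[u]_j=+,-,\circ$ are then
\[
z_j+\frac r\ell,\qquad
\frac1\ell-z_j+\frac{M-r}\ell=\frac1k-\Big(z_j+\frac r\ell\Big),\qquad
\frac{\ell-\rho}\ell=1-\frac1k .
\]
Hence $F_\ell^{\tilde w}(z)=\Lambda_\rho[F_k^w(z+\frac r\ell1_N)]$, and
$J_\ell^{\tilde w}=J_k^w$ by Lemma~\ref{lem:transfer}.

\emph{The function $\tilde w$ is nondecreasing on $Q\setminus\{\circ_N\}$.} Let
$x\leq y$, both different from $\circ_N$. Assume first that $x_j\neq\circ$ and
$y_j\neq\circ$ for some $j$. The difference $w(y[u])-w(x[u])$ is nonnegative,
because $x[u]\leq y[u]$, and it does not depend on $u_j$. So
$\tilde w(x)\leq\tilde w(y)$ by \eqref{eq:marg}. If there is no such $j$, there
are two criteria $i,j$ with $(x_i,y_i)=(-,\circ)$ and $(x_j,y_j)=(\circ,+)$.
Then $x'=(x_{-j},+_j)$ satisfies $x\leq x'\leq y$. The first case applies to the
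pair $(x,x')$ with criterion $i$, and to the pair $(x',y)$ with criterion $j$.

\emph{Correction at $\circ_N$.} Let $w'$ agree with $\tilde w$ outside
$\circ_N$, and put
\[
w'(\circ_N)=\max\{\tilde w(x):x\leq\circ_N,\ x\neq\circ_N\}.
\]
By the previous step, $w'\in\cB$. The value at $\circ_N$ occurs in no $D_T$ with
$T\neq\emptyset$, so $J_\ell^{w'}=J_\ell^{\tilde w}=J_k^w$.
Lemma~\ref{lem:three} concludes the proof.
\end{proof}

Together, Propositions~\ref{prop:nec} and~\ref{prop:suf} give our main result.

\begin{theorem}\label{th:main}
For all integers $n,k,\ell\geq1$,
\[
\cR_n(k)\subseteq\cR_n(\ell)\quad\Longleftrightarrow\quad n\leq\nu(\ell/k).
\]
\end{theorem}

\begin{remark}
When $k<\ell<2k$ and $n=3$, the obstruction is already visible on singletons
and pairs. Let $v(x)=1$ if $x_2=k$ and ($x_1=k$ or $x_3>0$), and $v(x)=0$
otherwise. Then $J^v(1)=1/(6k^2)$ and $J^v(12)=-J^v(13)=1/(2k)$. On this
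profile, the expression
\[
J(1)-\frac{J(12)-J(13)}{2\ell}+\frac1{3\ell^2}
\]
equals $(\ell-k)(\ell-2k)/(6k^2\ell^2)<0$. On the other hand, for
$J=J_\ell^{w'}$ with $w'\in\cB$, put $\delta_{x_2x_3}=D_1w'(x_2,x_3)\in[0,1]$.
By \eqref{eq:J}, the same expression equals
\[
\frac{1-\delta_{+-}+\delta_{++}+\delta_{--}+2\delta_{-+}}{3\ell^2}
+\frac{\ell-1}{\ell^2}(\delta_{-\circ}+\delta_{\circ+})
+\frac{(\ell-1)^2}{\ell^2}\delta_{\circ\circ}\geq0 .
\]
The example announced in the introduction is $k=4$, $\ell=6$.
\end{remark}

\section{The size of the threshold}\label{sec:nu}

Let
\[
c=\min_{u>0}\frac{2\pi u}{\ln(1+u^2)}\approx7.81 .
\]
A minimizer satisfies $\ln(1+u^2)=2u^2/(1+u^2)$. The difference of the two sides
vanishes at $0$, decreases on $(0,1)$, increases afterwards, and is negative at
$\sqrt3$. So there is a single minimizer $u_0$, and $u_0>\sqrt3$ (numerically,
$u_0\approx1.98$).

\begin{theorem}\label{th:nu}
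We have $\nu(\rho)=1$ for $0<\rho<1$, $\nu(\rho)=2$ for $1<\rho<2$, and
$\nu(\rho)=\infty$ when $\rho$ is a positive integer. There is an absolute
constant $C$ such that, for every noninteger $\rho>0$,
\[
c\rho-C\ \leq\ \nu(\rho)\ \leq\ c\rho+2\log_2\frac1{|\sin\pi\rho|}+C .
\]
\end{theorem}

The proof rests on two lemmas, in which $\rho>2$ is not an integer and
\[
H=\frac M2,\qquad\sigma=|\sin\pi\rho|,\qquad
\omega(y)=\frac{\sin\pi\rho}{\cosh2\pi y+\cos\pi\rho}.
\]
The first one is a variant of the Abel--Plana formula \citep[Ch.~8]{o74}. It
splits $\Lambda_\rho$ into an ordinary sum and a remainder.

\begin{lemma}\label{lem:plana}
For every polynomial $f$,
\[
\rho\Lambda_\rho[f]=\sum_{0\leq j<H}\big(f(j)+f(M-j)\big)
+\int_\R f(H+\ii y)\,\omega(y)\,dy .
\]
Moreover, $\int_\R|\omega|<1$.
\end{lemma}
\begin{proof}[\bf Proof]
The function
\[
K(z)=\pi\cot\pi z-\pi\cot\pi(z-\rho)
=\frac{-2\pi\sin\pi\rho}{\cos\pi\rho-\cos\pi(2z-\rho)}
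\]
has period $1$, decays exponentially as $|\mathrm{Im}\,z|\to\infty$, and
satisfies $K(H+\ii y)=-2\pi\omega(y)$. Let $m=\lceil H\rceil$. The poles of $K$
in the strip $H\leq\mathrm{Re}\,z\leq H+1$ are the interior points $m$ and
$\rho-m$. They are simple, with residues $1$ and $-1$. Take $G$ with
$G(r+1)-G(r)=f(r)$. Integrating $GK$ along the boundary of the strip gives
\[
G(\rho-m)-G(m)=\int_\R f(H+\ii y)\,\omega(y)\,dy .
\]
The formula follows by adding $G(m)-G(0)=\sum_{j=0}^{m-1}f(j)$ and
$G(\rho)-G(\rho-m)=\sum_{j=0}^{m-1}f(M-j)$. For $f=1$ we find
$\int_\R\omega=\rho-2m\in(-1,1)$, and $\omega$ has constant sign.
\end{proof}

The sizes of the sum and of the remainder in degree $d\geq0$ are measured by
\[
U(d)=2\sum_{0\leq j<H}\Big(1-\frac{(H-j)^2}{H^2}\Big)^{d/2},\qquad
V(d)=\int_\R\Big(1+\frac{y^2}{H^2}\Big)^{d/2}|\omega(y)|\,dy ,
\]
where $d$ may be real and $0^0=1$. The function $U$ is nonincreasing and $V$ is
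increasing.

\begin{lemma}\label{lem:est}
There is an absolute constant $C_0\geq1$ such that, for all $\tau\geq0$:
\begin{enumerate}
\item[(i)] $U(cM)\leq C_0\sqrt M$, and $U(cM)\geq\sqrt M/C_0$ if $M\geq16$;
\item[(ii)] $V(cM-2\tau)\leq C_0(1+2^{-\tau}\sqrt M)$ if $2\tau\leq cM$;
\item[(iii)] for $d=cM+2\tau$, both $V(d)$ and $V(d+2)-2V(d)$ are at least
$\sigma4^\tau\sqrt M/C_0-C_02^\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}[\bf Proof]
Recall that $M>1$. All implied constants below are absolute.

The $j$th term of the sum in $U(cM)$ is at most $\exp(-2c(H-j)^2/M)$, so the sum
is $O(\sqrt M)$. If $M\geq16$, at least $\sqrt M/2$ indices $j$ satisfy
$0<H-j\leq\sqrt M$, and each of them contributes at least
$(1-4/M)^{cM/2}\geq e^{-4c}$. This proves (i).

Put $\psi(u)=\frac c2\ln(1+u^2)-\pi u$. By the definition of $c$, $\psi\leq0$ on
$[0,\infty)$, with equality only at $0$ and $u_0$. Furthermore, $\psi'(0)<0$,
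$\psi'(u_0)=0$, $\psi(u)/u\to-\pi$ at infinity, and
$\psi''(u)=c(1-u^2)/(1+u^2)^2$ is negative at $u_0$ and bounded by $c$ in
absolute value. Therefore $\psi(u)\geq-\frac c2(u-u_0)^2$, and for some absolute
$\eta>0$,
\[
\psi(u)\leq-\eta u\ \text{ on }[0,1],\qquad
\psi(u)\leq-\eta\min\{|u-u_0|,(u-u_0)^2\}\ \text{ on }[1,\infty).
\]
With $u=|y|/H$, the integrand of $V(cM)$ is
\[
\Omega(y)=e^{M\psi(u)}\,e^{2\pi|y|}\,|\omega(y)| .
\]
The factor $e^{2\pi|y|}|\omega(y)|$ is at least $\sigma/2$ for all $y$, and at
most $3$ for $|y|\geq1$. Also, $\int_{-1}^1\Omega\leq e^{2\pi}$ by
Lemma~\ref{lem:plana}. Hence
\begin{align*}
\int_{u\leq1}\Omega(y)\,dy&\leq e^{2\pi}+3M\int_0^1e^{M\psi(u)}du=O(1),\\
\int_{u\geq1}\Omega(y)\,dy&\leq e^{2\pi}+3M\int_1^\infty e^{M\psi(u)}du=O(\sqrt M),\\
\int_{u\geq u_0}\Omega(y)\,dy&\geq\frac{\sigma M}2\int_{u_0}^\infty e^{M\psi(u)}du
\geq\sigma\sqrt{\frac{\pi M}{8c}} .
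\end{align*}
Since $V(cM-2\tau)=\int(1+u^2)^{-\tau}\Omega\,dy$, the first two bounds give
(ii). For (iii), write
\[
V(d)=\int_\R(1+u^2)^\tau\Omega\,dy,\qquad
V(d+2)-2V(d)=\int_\R(u^2-1)(1+u^2)^\tau\Omega\,dy .
\]
In both integrals, the factor multiplying $\Omega$ is at least $-2^\tau$ for
$u\leq1$, nonnegative for $u\geq1$, and at least $4^\tau$ for
$u\geq u_0>\sqrt3$. The first and third bounds give (iii).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:nu}]
For integer $\rho$, $\Lambda_\rho[r^a(M-r)^b]$ is a mean of nonnegative numbers.
The values on $(0,1)$ and $(1,2)$ follow from \eqref{eq:low}, and they satisfy
the two bounds if $C$ is large enough. So let $\rho>2$ be a noninteger, let
$\varepsilon$ be the sign of $\sin\pi\rho$, and put
$f_{a,b}(r)=r^a(M-r)^b/H^{a+b}$. We have
\[
f_{a,b}(j)f_{a,b}(M-j)=\Big(1-\frac{(H-j)^2}{H^2}\Big)^{a+b},\qquad
|f_{a,b}(H+\ii y)|=\Big(1+\frac{y^2}{H^2}\Big)^{(a+b)/2},
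\]
and $f_{a,a}(H+\ii y)>0$. By Lemma~\ref{lem:plana} and the inequality of
arithmetic and geometric means,
\begin{align}
\rho\Lambda_\rho[f_{a,b}]&\geq U(a+b)-V(a+b),\label{eq:ab}\\
\rho\Lambda_\rho[f_{a,a}]&=U(2a)+\varepsilon V(2a).\label{eq:aa}
\end{align}

\emph{Lower bound.} Define $\tau$ by $2^\tau=2C_0^2$. When $M$ exceeds a suitable
absolute constant, Lemma~\ref{lem:est} gives
\[
V(cM-2\tau)\leq C_0+\frac{\sqrt M}{2C_0}\leq\frac{\sqrt M}{C_0}\leq U(cM).
\]
By the monotonicity of $U$ and $V$, the right-hand side of \eqref{eq:ab} is then
nonnegative whenever $a+b\leq cM-2\tau$. Thus $\nu(\rho)>cM-2\tau$. Bounded
values of $M$ are covered by increasing $C$.

\emph{Upper bound.} Let $d=2a$ be the smallest even integer such that
$\tau=(d-cM)/2$ satisfies $2^\tau\geq4C_0^2/\sigma$. By Lemma~\ref{lem:est},
both $V(d)$ and $V(d+2)-2V(d)$ are at least
\[
2^\tau\big(4C_0\sqrt M-C_0\big)\geq3C_0\sqrt M>2U(d).
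\]
If $\varepsilon=-1$, \eqref{eq:aa} shows that $\Lambda_\rho[f_{a,a}]<0$. If
$\varepsilon=1$, the identity $f_{a+2,a}+f_{a,a+2}=4f_{a,a}-2f_{a+1,a+1}$ and
\eqref{eq:aa} give
\[
\frac\rho2\Lambda_\rho[f_{a+2,a}+f_{a,a+2}]
=2U(d)-U(d+2)-\big(V(d+2)-2V(d)\big)<0 .
\]
In both cases, $\nu(\rho)\leq d+2\leq cM+2\log_2(4C_0^2/\sigma)+4$.
\end{proof}

If $k$ does not divide $\ell$, then $|\sin(\pi\ell/k)|\geq2/k$. Combining
Theorems~\ref{th:main} and~\ref{th:nu}, we arrive at the following statement.

\begin{corollary}\label{cor:div}
The inclusion $\cR_n(k)\subseteq\cR_n(\ell)$ holds for every $n$ if and only if
$k$ divides $\ell$. If $k$ does not divide $\ell$, it holds for
$n\leq c\,\ell/k-C$ and fails for $n>c\,\ell/k+2\log_2k+C$.
\end{corollary}

Thus an analyst who wants to be sure of keeping all the indices has two safe
options. One is to subdivide every step of the scale into the same number of
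steps. The other is to multiply the number of steps by at least $(n+C)/c$. For
fixed $k\geq2$, this factor is optimal up to an additive constant.

\end{document}
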